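# Nested Intervals and Belief Propagation in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Malioutov, Johnson and Willsky on loopy belief propagation in walk-summable Gaussian models. The theorem states that, under every proper message schedule, the algorithm is well-posed, its means converge to the true means, and its variances converge to sums over backtracking walks. The key idea is to read each message as an affine map between two intervals centered at the true means. One triangle inequality shows that an update shrinks these intervals, which gives well-posedness and convergence of the means together. The statement about variances is the statement about means for a unit source on the covering tree. The proof needs no spectral theory, no exactness of belief propagation on trees, and no schedule-dependent computation trees. It also gives geometric error bounds for both means and variances.

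**Keywords:** Gaussian belief propagation, walk-summability, asynchronous iteration, nested intervals

## 1. Introduction

Loopy belief propagation (LBP) estimates the means and variances of a Gaussian graphical model by passing messages along the edges of its graph. When the graph has cycles, the iteration can diverge or produce negative variances. Malioutov, Johnson, and Willsky (2006, Proposition 21) showed that neither happens in a *walk-summable* model, whatever proper schedule is used, and they identified the limits. Their theorem extends the result of Weiss and Freeman (2001) for diagonally dominant models.

The original proof identifies each LBP estimate with exact inference on a finite computation tree that depends on the schedule. It shows that these trees are valid models, using finite covers of the graph and the Perron-Frobenius theorem. It then shows that the trees eventually contain every walk, and passes to the limit in the walk-sums.

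Several other arguments have since appeared. Moallemi and Van Roy (2009) treat the quadratic message parameters by monotonicity and the linear ones by sums over non-backtracking walks, and join the two by a perturbation argument. Moallemi and Van Roy (2010) and Zhang and Fu (2019) use scaled diagonal dominance to bound the influence of the leaves of a computation tree on its root. Closest to our work, Zhang, Cai, and Fu (2020) bound the error in the means under the parallel schedule by an induction through the layers of that tree. These papers also cover settings that we do not consider, including other initializations, convex objectives and non-symmetric systems. More recently, Watanabe (2026) has studied the fixed points of the variance equations through Green functions on the covering tree.

We prove the full theorem from one lemma about one update. A message from $k$ to $i$ encodes a prediction of $x_k$ as an affine function of $x_i$. We place an interval around each true mean and ask that this function map the interval at $i$ into the interval at $k$. If the incoming messages have this property, then the outgoing message exists and has it for shorter intervals.

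Several ingredients are borrowed. The weights we use are those of scaled diagonal dominance. The prediction maps appear as conditional minimizers in Zhang and Fu (2019). Moallemi and Van Roy (2010) observe that messages which are exact at the true solution remain so, which corresponds to intervals of length zero. Shrinking nested sets are the classical tool for asynchronous iterations (Bertsekas and Tsitsiklis, 1989). The expression of a variance as the response to a unit source is standard, and Weiss and Freeman (2001) use it on finite trees. Our contribution is the interval invariant, which we have not seen elsewhere, and the derivation of all three assertions of the theorem from it.

Section 2 contains the definitions. Section 3 gives the interval argument, and Section 4 deduces the theorem and compares the proof with earlier ones. Section 5 applies the same argument beyond walk-summability, and Section 6 concludes. Appendix A proves two supplementary results that the main theorem does not use.

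## 2. Preliminaries

This section defines the models (Section 2.1), the algorithm (Section 2.2) and backtracking walks (Section 2.3), following Malioutov et al. (2006).

### 2.1 Gaussian Models and Walk-Summability

Let $G=(V,E)$ be a finite undirected graph, and let $\mathcal N(i)$ be the set of neighbors of $i$. A Gaussian model on $G$ has density $p(x)\propto\exp\{-\frac12x^TJx+h^Tx\}$, where $J\succ0$ and the off-diagonal entries of $J$ vanish outside $E$. Its mean is the solution of $J\mu=h$. We rescale the variables so that $J=I-R$, where $R=(r_{ij})$ has zero diagonal. We write $\bar R=(|r_{ij}|)$. Inequalities and absolute values of vectors are taken entrywise.

A *walk* is a sequence $w=(w_0,\dots,w_l)$, $l\ge0$, in which consecutive nodes are adjacent. Its weight is $\phi(w)=\prod_{s=1}^l r_{w_{s-1}w_s}$, so $(R^l)_{ij}$ is the total weight of the walks of length $l$ from $i$ to $j$. The model is *walk-summable* if $\sum_{w:i\to j}|\phi(w)|<\infty$ for all $i,j$, that is, if $\sum_l\bar R^l$ converges.

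### 2.2 Loopy Belief Propagation

Each directed edge $(i,j)$ carries a message $(\Delta J_{i\to j},\Delta h_{i\to j})$, which is zero at step $0$. From the messages at a given step we form

$$\hat J_{i\setminus j}=1+\sum_{k\in\mathcal N(i)\setminus j}\Delta J_{k\to i},\qquad \hat h_{i\setminus j}=h_i+\sum_{k\in\mathcal N(i)\setminus j}\Delta h_{k\to i}.\tag{1}$$

The same sums over all of $\mathcal N(i)$ define $\hat J_i$ and $\hat h_i$. The estimates of the mean and variance are $\hat\mu_i=\hat h_i/\hat J_i$ and $\hat P_i=1/\hat J_i$. A superscript $(n)$ indicates the step when needed.

A *schedule* selects a set of directed edges at each step $n\ge1$. Their messages are replaced by

$$\Delta J_{i\to j}=-\frac{r_{ij}^2}{\hat J_{i\setminus j}},\qquad \Delta h_{i\to j}=\frac{r_{ij}\hat h_{i\setminus j}}{\hat J_{i\setminus j}},\tag{2}$$

with the right sides evaluated at step $n-1$. The other messages are unchanged. LBP is *well-posed* if all $\hat J_{i\setminus j}$ and $\hat J_i$ are positive at all steps.

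The schedule is *proper* if it selects each directed edge infinitely often. Since $G$ is finite, there are then steps $0=n_0<n_1<\cdots$ such that every message is updated at least once in each range $n_p<n\le n_{p+1}$. We call these ranges *rounds*. For the parallel schedule we may take $n_p=p$.

### 2.3 Backtracking Walks

The *covering tree* $T_i$, also called the full computation tree, has as its nodes the walks from $i$ that never immediately reverse a step. Each is joined to its one-step extensions, and the root is $o=(i)$. Let $\pi(v)\in V$ be the last node of $v$. Then $\pi$ maps the neighbors of $v$ bijectively onto those of $\pi(v)$: the parent, if any, accounts for the node just visited, and the children account for the rest. Give each edge $\{v,v'\}$ the weight $r_{\pi(v)\pi(v')}$, and call the resulting matrix $\tilde R$.

By this bijection, each walk in $G$ from $i$ lifts to a unique walk in $T_i$ from $o$, with the same weight. A walk from $i$ to $i$ is *backtracking* if its lift ends at $o$. The sum of the weights of these walks is therefore

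$$P_i^{BT}=\sum_{l\ge0}(\tilde R^l)_{oo}.\tag{3}$$

In a walk-summable model the order of summation is immaterial, since the terms form part of an absolutely convergent series.

## 3. Interval Interpretation of Belief Propagation

In this section the graph may be infinite, provided that each node has finite degree and the schedule can be divided into rounds. Equations (1) and (2) still make sense. We assume that a vector $u>0$ and constants $0<\lambda<1$ and $C>0$ satisfy

$$\bar Ru\le\lambda u,\qquad |h|\le Cu.\tag{4}$$

### 3.1 Messages as Maps Between Intervals

Put $c_p=C\lambda^p/(1-\lambda)$. By (4), $|R^lh|\le C\lambda^lu$. Hence $\mu=\sum_{l\ge0}R^lh$ converges entrywise, $|\mu|\le c_0u$, and

$$\mu_i=h_i+\sum_{k\in\mathcal N(i)}r_{ik}\mu_k.\tag{5}$$

Define the nested intervals

$$I_i^p=[\mu_i-c_pu_i,\ \mu_i+c_pu_i],\qquad p=0,1,2,\dots$$

They have positive length, and $0\in I_i^0$.

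To each message we attach an affine function $f_{i\to j}$. It is identically zero at step $0$. Whenever the message is updated by (2), we reset the function, using the same values of $\hat J_{i\setminus j}$ and $\hat h_{i\setminus j}$, to

$$f_{i\to j}(t)=\frac{\hat h_{i\setminus j}+r_{ij}t}{\hat J_{i\setminus j}}.\tag{6}$$

This is the LBP prediction of $x_i$ given $x_j=t$. Comparing (2) with (6), we have at every step

$$r_{ij}f_{i\to j}(t)=\Delta h_{i\to j}-\Delta J_{i\to j}\,t.\tag{7}$$

We call the message *$p$-accurate* if $f_{i\to j}(I_j^p)\subseteq I_i^p$.

**Lemma 1 (One update)** *Suppose that all messages entering $i$ are $p$-accurate. Then $\hat J_i$ and all $\hat J_{i\setminus j}$ are at least $1-\lambda$, and $\hat\mu_i\in I_i^{p+1}$. Any message $i\to j$ computed from them is both $p$-accurate and $(p+1)$-accurate.*

*Proof.* Fix $j\in\mathcal N(i)$ and $t\in I_j^p$, and consider the affine function

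$$g(z)=h_i+r_{ij}t+\sum_{k\in\mathcal N(i)\setminus j}r_{ik}f_{k\to i}(z)=\hat h_{i\setminus j}+r_{ij}t+(1-\hat J_{i\setminus j})z.$$

The second equality follows from (7) and (1). For $z\in I_i^p$, subtracting (5) gives

$$|g(z)-\mu_i|\le|r_{ij}|\,|t-\mu_j|+\sum_{k\in\mathcal N(i)\setminus j}|r_{ik}|\,|f_{k\to i}(z)-\mu_k|\le c_p(\bar Ru)_i\le c_{p+1}u_i.\tag{8}$$

Thus $g$ maps $I_i^p$ into its subinterval $I_i^{p+1}$. Comparing lengths, its slope satisfies $|1-\hat J_{i\setminus j}|\le\lambda$, so $\hat J_{i\setminus j}\ge1-\lambda$.

By the intermediate value theorem $g$ has a fixed point in $I_i^{p+1}$. Solving $g(z)=z$ shows that this point is the new value $f_{i\to j}(t)$ in (6). Hence $f_{i\to j}(I_j^p)\subseteq I_i^{p+1}$. Since the intervals are nested, both kinds of accuracy follow.

Finally, replace $t$ by $f_{j\to i}(z)$, that is, take

$$g(z)=h_i+\sum_{k\in\mathcal N(i)}r_{ik}f_{k\to i}(z)=\hat h_i+(1-\hat J_i)z.$$

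The same estimate shows that $\hat J_i\ge1-\lambda$ and that the fixed point $\hat\mu_i$ lies in $I_i^{p+1}$. □

### 3.2 Convergence of the Means

Each round now moves every message on to the next interval.

**Proposition 2 (Well-posedness and means)** *Under (4), LBP is well-posed, and $|\hat\mu_i^{(n)}-\mu_i|\le c_{p+1}u_i$ for all $i$ and all $n\ge n_p$.*

*Proof.* The initial messages are $0$-accurate because $0\in I_i^0$ for all $i$. By Lemma 1 and induction on $n$, all messages remain defined and $0$-accurate, and LBP is well-posed.

Suppose that all messages are $p$-accurate from step $n_p$ on. At any step $n\ge n_{p+1}$, each message was last updated after step $n_p$, and so from $p$-accurate inputs. By Lemma 1 it is $(p+1)$-accurate. By induction the supposition holds for every $p$, and Lemma 1 gives $\hat\mu_i^{(n)}\in I_i^{p+1}$ for $n\ge n_p$. □

## 4. LBP in Walk-Summable Models

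We obtain the theorem by applying Proposition 2 once to $G$ and once to $T_i$. The *lifted run* is LBP on $T_i$ with potential vector $\delta_o$, which is $1$ at the root and $0$ elsewhere. It updates $v\to v'$ whenever the run on $G$ updates $\pi(v)\to\pi(v')$, so the rounds on $G$ are also rounds on $T_i$.

**Lemma 3 (Variances are means)** *As long as both runs are defined, $\hat J_{v\setminus v'}=\hat J_{\pi(v)\setminus\pi(v')}$, $\hat J_v=\hat J_{\pi(v)}$ and $\hat h_o=1$. In particular, the mean estimate at $o$ equals the variance estimate $\hat P_i$ on $G$.*

*Proof.* The recursion for $\Delta J$ does not involve the potential vector, and $\pi$ preserves neighborhoods, weights and update times. By induction, $\Delta J_{v\to v'}=\Delta J_{\pi(v)\to\pi(v')}$ at every step.

A message directed toward the root is sent by a node with zero potential, and its inputs are also directed toward the root. By induction all such messages have $\Delta h=0$. Hence $\hat h_o=1$ and $\hat\mu_o=1/\hat J_i$. □

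**Proposition 4 (Convergence of LBP; Malioutov et al., 2006)** *In a walk-summable model, under any proper schedule, LBP is well-posed. At each node $i$, the mean estimate converges to the true mean, and the variance estimate converges to the backtracking walk-sum $P_i^{BT}$.*

*Proof.* Let $u=\sum_l\bar R^l\mathbf 1$, where $\mathbf 1$ is the vector of ones. This is finite by walk-summability, and $u\ge\mathbf 1$. Choose $\lambda\in(0,1)$ with $\lambda\ge1-1/\max_ku_k$. Then $\bar Ru=u-\mathbf 1\le\lambda u$.

Choose $C>0$ with $|h|\le Cu$. By (5), $J\mu=h$, so $\mu$ is the true mean. Proposition 2 shows that LBP is well-posed and that

$$|\hat\mu_i^{(n)}-\mu_i|\le\frac{\lambda^{p+1}}{1-\lambda}\,Cu_i\qquad(n\ge n_p).\tag{9}$$

The lifted run satisfies (4) with the vector $\tilde u_v=u_{\pi(v)}$, the same $\lambda$, and the constant $1/u_i$ in place of $C$. By (3), the root entry of $\sum_l\tilde R^l\delta_o$ is $P_i^{BT}$. Proposition 2 and Lemma 3 therefore give

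$$|\hat P_i^{(n)}-P_i^{BT}|\le\frac{\lambda^{p+1}}{1-\lambda}\qquad(n\ge n_p).\tag{10}$$

Letting $p\to\infty$ completes the proof. □

Convergence can also be expressed in terms of messages, and well-posedness in terms of finite computation trees, which are subtrees of $T_i$. Both forms are derived in Appendix A.

**Corollary 5 (Messages and finite trees)** *Under the hypotheses of Proposition 4, all messages converge, and every finite subtree of $T_i$ has a positive definite information matrix.*

**Comparison with Earlier Proofs** The argument above replaces four parts of the proof of Malioutov et al. (2006):

- the identification of LBP with exact inference on finite trees (their Section 2.2);
- the embedding of walks in those trees under an arbitrary schedule (their Lemmas 18 and 19);
- the spectral bound for those trees (their Lemmas 20, 26 and 27 and Proposition 28);
- the passage to limits of walk-sums (their Lemmas 6 and 7).

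The only tree that remains is the one that defines $P_i^{BT}$, and the means do not need it.

For the parallel schedule, a bound of the form (9) is due to Zhang et al. (2020, Corollary 1). Their proof uses one induction for the denominators, two auxiliary linear systems on the computation tree, and a second induction for normalized errors. To see the relation to ours, note that for $r_{ij}\ne0$ a message is $p$-accurate exactly when

$$|\Delta h_{i\to j}-\Delta J_{i\to j}\mu_j-r_{ij}\mu_i|\le c_p\left(|r_{ij}|u_i-|\Delta J_{i\to j}|u_j\right).$$

Apart from a factor in its second term, the expression in parentheses is their normalizing weight. Stating the condition as an inclusion of intervals removes the need to compute with this weight, and merges the two inductions into the single estimate (8). That estimate also covers arbitrary schedules and the limit of the variances, which their theorem does not address.

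**Example 1.** The bounds (9) and (10) hold for any $u$, $\lambda$ and $C$ satisfying (4). Take a 4-cycle with a chord, with $|r_{ij}|=0.38$ on every edge and arbitrary signs. This model is not diagonally dominant. Set $u_i=5$ at the nodes of degree three and $u_i=4$ at the others. The ratios $(\bar Ru)_i/u_i$ are then $0.988$ and $0.95$, so both bounds hold with $\lambda=0.988$.

## 5. Variances in Non-Walksummable Models

The proof of (10) needs a weight vector only on $T_i$, and this vector need not come from $G$. This observation recovers the weaker sufficient condition for variance convergence of Malioutov et al. (2006, Proposition 25(i)), together with a rate.

Assume that $G$ is connected and all edge weights are non-zero. Otherwise we delete the zero edges and treat each component separately. Fix $i$, let $A$ be the entrywise absolute value of $\tilde R$, and let $A_l$ be its restriction to the nodes within distance $l$ of $o$. Put $\rho_\infty=\sup_l\rho(A_l)$, where $\rho$ denotes the spectral radius.

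**Proposition 6 (Variance convergence)** *Let $\rho_\infty<\lambda<1$. Then the backtracking walk-sum at $i$ converges absolutely. Under any proper schedule, LBP is well-posed and*

$$|\hat P_i^{(n)}-P_i^{BT}|\le\frac{\lambda^{p+2}}{(1-\lambda)(\lambda-\rho_\infty)}\qquad(n\ge n_p).$$

The proof is in Appendix A. No claim is made here about the means on $G$, which Malioutov et al. (2006) observed can diverge in this regime.

## 6. Conclusion

We have derived the convergence theorem for walk-summable models from the fact that an LBP update solves a scalar equation $z=g(z)$, where $g$ maps an interval around the true mean into a shorter one. The slope of $g$ gives well-posedness, and the location of its fixed point gives convergence. A unit source on the covering tree turns the variances into a special case of the means.

The estimate (8) uses neither the signs of the edge weights nor monotonicity of the messages. A natural next step is to replace intervals by convex bodies, and to ask which conditions this yields for models with vector-valued nodes.

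## Appendix A. Detailed Proofs

**Proof of Corollary 5** While the denominators are positive, the new value of $\Delta J_{i\to j}$ in (2) is non-positive and is a non-decreasing function of the incoming values $\Delta J_{k\to i}$. Since all messages start at zero, induction shows that each $\Delta J_{i\to j}^{(n)}$ is non-increasing in $n$. By Lemma 1 it is at least $-r_{ij}^2/(1-\lambda)$, so it converges. For $n\ge n_p$ we have $f_{i\to j}(\mu_j)\in I_i^p$, so $f_{i\to j}(\mu_j)\to\mu_i$. Setting $t=\mu_j$ in (7) shows that $\Delta h_{i\to j}^{(n)}$ converges too.

For a finite subtree $S$, let $\tilde R_S$ be the restriction of $\tilde R$ and let $D=\operatorname{diag}(u_{\pi(v)}:v\in S)$. The absolute row sums of $D^{-1}\tilde R_SD$ are at most $\lambda$. Hence the eigenvalues of the symmetric matrix $\tilde R_S$ lie in $[-\lambda,\lambda]$, and $I-\tilde R_S\succ0$. □

**Proof of Proposition 6** A walk of length $l$ ending at $o$ stays within distance $l$ of $o$. The entries of a symmetric matrix are bounded by its spectral radius, so $(A^l)_{vo}\le\rho(A_l)^l\le\rho_\infty^l$ for every $v$. Taking $v=o$ shows that the backtracking walk-sum converges absolutely. Define

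$$\tilde u=\sum_{l\ge0}\lambda^{-l}A^l\delta_o.$$

Its entries are at most $\lambda/(\lambda-\rho_\infty)$, and they are positive because $T_i$ is connected by edges of non-zero weight. Moreover, $\delta_o\le\tilde u$ and $A\tilde u=\lambda(\tilde u-\delta_o)\le\lambda\tilde u$. Proposition 2 thus applies to the lifted run with $C=1$.

Since $G$ is connected, $\pi$ is onto. By Lemma 3 and induction on $n$, every denominator on $G$ equals one on $T_i$, so the run on $G$ is defined at all steps and is well-posed. Lemma 3 and Proposition 2 then give $|\hat P_i^{(n)}-P_i^{BT}|\le\lambda^{p+1}\tilde u_o/(1-\lambda)$ for $n\ge n_p$. The bound on $\tilde u_o$ completes the proof. □

## References

D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7:2031–2064, 2006.

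C. C. Moallemi and B. Van Roy. Convergence of min-sum message passing for quadratic optimization. *IEEE Trans. Information Theory*, 55(5):2413–2423, 2009.

C. C. Moallemi and B. Van Roy. Convergence of min-sum message-passing for convex optimization. *IEEE Trans. Information Theory*, 56(4):2041–2050, 2010. Preprint arXiv:0705.4253.

Y. Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

Y. Weiss and W. T. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Computation*, 13(10):2173–2200, 2001.

Z. Zhang, Q. Cai, and M. Fu. Convergence rate of a message-passing algorithm for solving linear systems. arXiv:2004.06327, 2020.

Z. Zhang and M. Fu. Convergence of message-passing for distributed convex optimisation with scaled diagonal dominance. arXiv:1904.04465, 2019.
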